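# Local asymptotic normality with additional copies: a threshold at $n^{2/3}$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kahn and Guţă proved that $n$ copies of a $d$-dimensional state near a fixed state $\rho_0$ can be converted into a Gaussian state, and back, with polynomially small error. We ask how the error improves when the input contains $k$ more copies than the output. For $k\le n^{1-\gamma}$, with $\gamma>0$ fixed, the smallest error in either direction is
$$n^{-\Theta(1+k^3/n^2)}.$$
It therefore decays faster than every power of $n$ if and only if $k/n^{2/3}\to\infty$. The lower bound comes from a cubic form which a change of parametrisation can remove for commuting states, but not for the full quantum model.

We also show that the error can be exactly zero if the number of input copies is random. On a local ball of radius $r$, the optimal expected number of copies is then $n+\Theta(r\sqrt n)$.

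**Contents**

1. Introduction
2. Statistical experiments and exact simulation
3. Local asymptotic normality with additional copies
4. Explicit form of the channels
5. Main steps of the proof
6. Technical proofs

## 1 Introduction

Local asymptotic normality (LAN) replaces a statistical problem about many identical systems by a problem about one Gaussian state. In its strong form, the replacement is made by physical operations. This form was established for qubits in [1, 2] and in every finite dimension by Kahn and Guţă [3].

To recall their result, fix a faithful state $\rho_0$ with distinct eigenvalues and parametrise the nearby states as $\rho_x$. The limit states $\Phi^\theta$ consist of a classical Gaussian and $d(d-1)/2$ displaced thermal oscillators. Both families are defined in section 3.

**Theorem 1.1 ([3]).** *There are channels $T_n$ and $S_n$ such that, for every fixed $r$,*
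$$\sup_{|\theta|\le r}\big\|T_n(\rho_{\theta/\sqrt n}^{\otimes n})-\Phi^\theta\big\|_1\to0,\qquad \sup_{|\theta|\le r}\big\|S_n(\Phi^\theta)-\rho_{\theta/\sqrt n}^{\otimes n}\big\|_1\to0 .$$

In [3] the errors are bounded by a negative power of $n$, and $r$ may grow slowly. Lahiry and Nussbaum [4] treated states of low rank. Yamaguchi and Tajima [5] treated unitary orbits with arbitrary spectrum, with error $O(n^{-1/2+2\epsilon})$ on balls of radius $n^\epsilon$. Ning [6] gave finite-sample Gaussian bounds for the outcome of a collective measurement.

A polynomial error suffices for comparing risks, but it hides every error probability smaller than itself. On the other hand, applications of LAN already give up a vanishing fraction of the systems to localise the state. This suggests a question: *how accurate does LAN become if one gives up $k$ systems for the sake of accuracy?*

Theorem 3.1 is our answer. The error stays polynomial up to $k$ of order $n^{2/3}$, and beyond that point its logarithm is of order $-(k^3/n^2)\log n$. This holds in both directions and in every analytic parametrisation. When $k$ is a small fixed fraction of $n$, the error is exponentially small on a neighbourhood of $\rho_0$ that does not shrink (Theorem 3.2). Theorem 3.3 finds the cost of removing the error altogether by using a random number of copies. We know of no earlier form of strong LAN for mixed states with an error smaller than every power of $n$.

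In classical statistics, Le Cam [7] and Mammen [8] studied the distance between $n$ and $n+k$ observations of the same model. Lou, Bresler and Pananjady [9] obtained very accurate reductions between certain classical models at the price of inflating the noise. Exact simulation from a random number of observations is the subject of Bernoulli factories [10, 11], and we use a theorem of Nacu and Peres as a tool.

The proof rests on four observations.

- A Lindblad evolution transfers the local parameter from one group of at least $m$ systems to another. The desired output is *exactly* a mixture of the actual output and a correcting state, whose weight is of order $m^{-1/2}$.
- The correcting state can be prepared from classical coins, which cost $O(m)$ additional copies.
- If the sample is cut into blocks of size $m$, about $nm^{-3/2}$ blocks need correction. A budget of $k$ copies allows $m\asymp(n/k)^2$, so this number is of order $k^3/n^2$. Matching moments keeps the number of corrections within budget and gains the factor $\log n$.
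- Every channel defines a positive definite kernel. For an exact conversion, this kernel would be the exponential of a function with a cubic term. Its positivity would then fail at Taylor order $O(1+k^3/n^2)$.

Section 2 collects general notions, and section 3 states the results. Section 4 constructs the channel for one block. Section 5 deduces the theorems from a few lemmas, whose proofs are given in section 6.

## 2 Statistical experiments and exact simulation

### 2.1 Deficiency and sequential randomizations

An experiment is a family of states with a common parameter set. The deficiency of $\mathcal E=\{\phi_x\}$ with respect to $\mathcal E'=\{\phi'_x\}$ is
$$\delta(\mathcal E,\mathcal E')=\inf_T\sup_x\|T(\phi_x)-\phi'_x\|_1,$$
where $T$ runs over channels.

A *sequential randomization* receives copies of $\phi_x$ one at a time and keeps a quantum memory. After each copy it applies an instrument, which either continues or stops with an output. Let $N$ be the number of copies used. The unnormalised output on $\{N=l\}$ is $T_l(\phi_x^{\otimes l})$, where the completely positive maps $T_l$ satisfy
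$$G_l:=\mathbf 1-\sum_{j\le l}T_j^*(\mathbf 1)\otimes\mathbf 1^{\otimes(l-j)}\ge0\quad\text{for all } l. \tag{2.1}$$
Conversely, any such sequence of maps can be realised. One keeps $G_l^{1/2}\phi_x^{\otimes l}G_l^{1/2}$ in memory, and the identity $G_{l-1}\otimes\mathbf 1=G_l+T_l^*(\mathbf 1)$ provides the instrument. The total output is $\sum_lT_l(\phi_x^{\otimes l})$.

For a faithful state $\sigma$ and a selfadjoint $X$ we write $\|X\|_\sigma^2=\operatorname{Tr}(X\sigma^{-1}X)$. This norm dominates $\|X\|_1$ and decreases as the operator $\sigma$ increases. It does not increase when the same channel is applied to $X$ and $\sigma$ [15].

### 2.2 Coins

A *coin with mean $u$* is a $\pm1$-valued random variable with expectation $u$. Nonnegative random variables $Z$ have *uniform exponential tails* if $\mathbb Ee^{cZ}\le2$ for a common $c>0$.

**Theorem 2.1 ([11], Theorem 2 and Proposition 21).** *Let $I\subset(-1,1)$ be a closed interval and let $g:I\to(-1,1)$ be real analytic. There is an algorithm which turns independent coins with unknown mean $u\in I$ into a coin with mean exactly $g(u)$. The number of tosses has exponential tails, uniformly in $u$.*

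Exponential tails are preserved under composition. Suppose that the number of calls to a subroutine has uniform exponential tails, and so does the cost of each call, conditionally on the past. A total cost above $l$ requires either more than $cl$ calls, or a cost above $l$ for the first $cl$ calls. For small $c$, both events have exponentially small probability.

## 3 Local asymptotic normality with additional copies

### 3.1 The two families of states

Let $d\ge2$ and $\rho_0=\operatorname{Diag}(\mu_1,\dots,\mu_d)$ with $\mu_1>\dots>\mu_d>0$. Let $\mathsf H$ be the space of traceless selfadjoint matrices, with Hilbert–Schmidt norm $|\cdot|$ and dimension $d_*=d^2-1$. Its complexification $\mathsf H_{\mathbb C}$ consists of all traceless matrices.

A *chart* is a real analytic family of states
$$\rho_x=\rho_0+x+q(x,x)+O(|x|^3),\qquad x\in\mathsf H\text{ small}, \tag{3.1}$$
with $q$ symmetric and bilinear. Both parametrisations in [3] take this form after a linear change of parameter. A chart extends holomorphically, with $\operatorname{Tr}\rho_x=1$ and $\rho_x^*=\rho_{x^*}$. We fix an arbitrary chart. The positive constants $c,C$ may depend on it and may change from line to line.

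For $\theta\in\mathsf H$, the state $\Phi^\theta$ is the product of the following factors:

- the normal distribution with mean $(\theta_{ii})_{i<d}$ and covariance $(\delta_{ij}\mu_i-\mu_i\mu_j)_{i,j<d}$;
- for each $i<j$, a thermal oscillator at inverse temperature $\ln(\mu_i/\mu_j)$, displaced so that its annihilation operator has mean $\theta_{ji}/\sqrt{\mu_i-\mu_j}$.

Theorem 1.1 holds in every chart. Indeed, two charts differ by $O(1/n)$ at $\theta/\sqrt n$, so the relative entropy between their $n$-th tensor powers is $O(1/n)$.

An orthogonal transformation of the copies, implemented on the oscillators by beam splitters, gives an exact equivalence of experiments:
$$\Big\{\bigotimes_i\Phi^{\sqrt{n_i}\,x}\Big\}\quad\text{is equivalent to}\quad\big\{\Phi^{\sqrt n\,x}\big\},\qquad n=\sum_in_i. \tag{3.2}$$
Thus $\Phi^{\sqrt N x}$ amounts to $N$ copies of $\Phi^x$. Given $n$ and $r$, we put
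$$\mathcal Q_N=\{\rho_x^{\otimes N}:|x|\le r/\sqrt n\},\qquad \mathcal R_N=\{\Phi^{\sqrt Nx}:|x|\le r/\sqrt n\}.$$
We write $\delta(n,k,r)$ for either of the deficiencies $\delta(\mathcal Q_{n+k},\mathcal R_n)$ and $\delta(\mathcal R_{n+k},\mathcal Q_n)$. Both are nonincreasing in $k$ and nondecreasing in $r$.

### 3.2 The main theorem

**Theorem 3.1.** *Let $0<\gamma<1/6$. There are constants $c,C,n_0$, depending only on $\gamma$ and the chart, such that for*
$$n\ge n_0,\qquad 0\le k\le n^{1-\gamma},\qquad 1\le r\le n^{1/6-\gamma},$$
*both deficiencies satisfy*
$$n^{-C(1+k^3/n^2)}\ \le\ \delta(n,k,r)\ \le\ n^{-c(1+k^3/n^2)}.$$
*In particular, for such radii and any sequence $k_n$, the deficiency decays faster than every power of $n$ if and only if $k_n/n^{2/3}\to\infty$.*

The upper bound extends to larger neighbourhoods.

**Theorem 3.2.** *There are $c,C$ such that, if $k\ge Cn^{2/3}$ and $\epsilon:=\max\{k/n,\ r\sqrt n/k\}\le c$, then both deficiencies satisfy*
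$$\delta(n,k,r)\le\epsilon^{\,ck^3/n^2}.$$

If $k/n$ is a small constant, we may take $r$ proportional to $\sqrt n$. The error is then $e^{-cn}$ on a fixed neighbourhood of $\rho_0$.

**Theorem 3.3.** *There are $c,C$ with the following property for $1\le r\le c\sqrt n$. There is a sequential randomization which converts copies of $\rho_x$ exactly into $\Phi^{\sqrt nx}$, for all $|x|\le r/\sqrt n$, with*
$$\sup_x\mathbb E_xN\le n+Cr\sqrt n.$$
*Every such exact conversion has $\sup_x\mathbb E_xN\ge n+cr\sqrt n$. Both statements also hold for converting copies of $\Phi^x$ exactly into $\rho_x^{\otimes n}$.*

**Remark 3.4.** We do not determine the optimal constants or their dependence on $d$ and the spectral gaps. For $k$ proportional to $n$, our upper and lower bounds on $\log(1/\delta)$ differ by a factor $\log n$.

## 4 Explicit form of the channels

We construct a channel between two finite groups of systems, of sizes $m_1,m_2\ge m$. All estimates will be uniform in the two sizes. By Theorem 1.1, a very large group can then stand in for the Gaussian state. Put $\eta=m^{-1/2}$.

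### 4.1 Collective operations as differential operators

For $y=(y_1,y_2)\in\mathsf H^2$ let
$$\omega(y)=\bigotimes_{\nu=1,2}\big(\rho_0+y_\nu/\sqrt{m_\nu}\big)^{\otimes m_\nu}.$$
Let $\partial_\nu(b)$ be the derivative in $y_\nu$ along $b$, extended complex linearly to $b\in\mathsf H_{\mathbb C}$.

We say that a linear map $\mathcal S$ *acts as* a differential operator $P$ if $\mathcal S(\omega(y))=(P\omega)(y)$ for all $y$. If $\mathcal S'$ acts as $P'$, then $\mathcal S\mathcal S'$ acts as $P'P$. The symbol $P_j$ denotes any operator of order at most $j$ whose coefficients are polynomials in $y$, with degrees and coefficients bounded independently of $m,m_1,m_2$.

For a matrix $A$ with $\operatorname{Tr}(\rho_0A)=0$, let $X_\nu(A)=m_\nu^{-1/2}\sum_lA^{(l)}$, where $l$ runs over group $\nu$. On each tensor factor $\rho$, split $A\rho$ into $\operatorname{Tr}(A\rho)\rho$ and a traceless part, and do the same for $\rho A$. This shows that left and right multiplication by $X_\nu(A)$ act respectively as
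$$\operatorname{Tr}(Ay_\nu)+\partial_\nu(A\rho_0)+m_\nu^{-1/2}P_1,\qquad \operatorname{Tr}(Ay_\nu)+\partial_\nu(\rho_0A)+m_\nu^{-1/2}P_1. \tag{4.1}$$
In particular, for diagonal $A$ the commutator with $X_\nu(A)$ acts as $m_\nu^{-1/2}P_1$.

Let $R_{\nu,l}(b)$ be the map which traces out system $l$ of group $\nu$ and inserts the matrix $b$. For traceless $b$, the maps
$$\mathcal D_\nu(b)=m_\nu^{-1/2}\sum_lR_{\nu,l}(b),\qquad \mathcal N_\nu=\sum_l\big(R_{\nu,l}(\rho_0)-\mathrm{id}\big) \tag{4.2}$$
act as $\partial_\nu(b)$ and $-\partial_\nu(y_\nu)$.

### 4.2 Description of the channel

We write $\operatorname{Ad}F=F\cdot F^*$ and $\operatorname{ad}F=[F,\cdot]$. For a completely positive $\mathcal J$, the map
$$\operatorname{Lin}(\mathcal J)=\mathcal J-\tfrac12\{\mathcal J^*(\mathbf 1),\cdot\}$$
generates a semigroup of channels.

Choose real diagonal matrices $A_1,\dots,A_{d-1}$ with $\operatorname{Tr}(\rho_0A_j)=0$ and $\operatorname{Tr}(\rho_0A_iA_j)=\delta_{ij}$. Put $b_j=A_j\rho_0$, and fix $\kappa>0$ such that all $\rho_0\pm\kappa b_j$ are states. With $E_{ij}$ the matrix units, abbreviate
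$$X_{\nu j}=X_\nu(A_j),\qquad Y_{\nu ij}=X_\nu(E_{ij})\quad(i<j).$$
For selfadjoint operators $U,V$ define
$$\mathcal G_{\nu j}(U,V)=\operatorname{Lin}\Big(\sum_{\pm}\sum_lR_{\nu,l}(\rho_0\pm\kappa b_j)\operatorname{Ad}F_\pm\Big),\qquad F_\pm=\frac12\Big(U\pm\frac{V}{\kappa\sqrt{m_\nu}}\Big).$$
This generator replaces systems of group $\nu$ by fresh ones, with a bias controlled by $U$ and $V$.

Our generator is $\mathcal L=\mathcal L_{\rm ex}+\eta\mathcal L_{\rm cool}$, where
$$\mathcal L_{\rm ex}=\sum_{i<j}\frac{\operatorname{ad}(Y_{2ij}^*Y_{1ij}-Y_{1ij}^*Y_{2ij})}{\mu_i-\mu_j}+\sum_j\Big(\mathcal G_{2j}(\eta^{1/2},\eta^{-1/2}X_{1j})+\mathcal G_{1j}(\eta^{1/2},-\eta^{-1/2}X_{2j})\Big),$$
$$\mathcal L_{\rm cool}=\sum_\nu\Big(\sum_{i<j}\operatorname{Lin}\big(\operatorname{Ad}(Y_{\nu ij}^2)\big)+\sum_j\mathcal G_{\nu j}(X_{\nu j},-X_{\nu j}^2)\Big).$$

The first part exchanges the parameters of the two groups. Its Hamiltonian term is a beam splitter. A related coupling to a field appears in [2], and a unitary exchange with a Gaussian system in [5]. The second part suppresses large fluctuations, which is what will make the correcting state positive.

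**Lemma 4.1.** *There is a fixed real homogeneous quartic polynomial $Q$, with $Q(\xi)\ge c|\xi|^4$, such that $\mathcal L$ acts as*
$$\partial_2(y_1)-\partial_1(y_2)-\eta\,Q(\partial)+\eta\big(P_3+\eta P_4+m_1^{-1}P_5^{(1)}+m_2^{-1}P_5^{(2)}\big).$$
*Here $P_5^{(\nu)}$ differentiates only in $y_\nu$.*

The leading term is a rotation, so we run the evolution for a quarter turn and discard the first group:
$$T(\phi)=\operatorname{Tr}_1\,e^{\pi\mathcal L/2}\big(\phi\otimes\rho_0^{\otimes m_2}\big).$$
For a block parameter $\vartheta$, the intended trajectory is
$$y_1(t)=\sqrt{m_1}\big(\rho_{\vartheta\cos t/\sqrt{m_1}}-\rho_0\big),\qquad y_2(t)=\sqrt{m_2}\big(\rho_{\vartheta\sin t/\sqrt{m_2}}-\rho_0\big). \tag{4.3}$$

## 5 Main steps of the proof

### 5.1 Why the additional copies suffice

Fix a basis $e_1,\dots,e_{d_*}$ of $\mathsf H$ so small that $\rho_0+\sum_au_ae_a\ge0$ whenever all $|u_a|\le2$. Let $y_{\nu a}$ be the coordinates of $y_\nu$ in this basis. Let $\mathcal F_R$ be the class of functions which are holomorphic on the ball of radius $R$ in $\mathsf H_{\mathbb C}$, bounded there by $1/4$, and real on $\mathsf H$.

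The first lemma says that an occasional correction removes the whole error of $T$.

**Lemma 5.1.** *There are constants $m_0,\chi$, and numbers $p=p(m)\asymp m^{-1/2}$ with $p\le1/2$ and $2p\chi\le1$, such that the following holds. For $m_1,m_2\ge m\ge m_0$ and $|\vartheta|\le1$,*
$$\sigma_\vartheta:=\rho_{\vartheta/\sqrt{m_2}}^{\otimes m_2}=(1-p)\,T\big(\rho_{\vartheta/\sqrt{m_1}}^{\otimes m_1}\big)+p\,\beta_\vartheta,$$
*where $\beta_\vartheta$ is a state with $\|\beta_\vartheta\|_{\sigma_\vartheta}^2\le\chi$.*

*Moreover, $\beta_\vartheta$ can be prepared by a procedure which does not depend on $\vartheta$. It draws a random $t\in[0,\pi/2]$ and a random $f\in\mathcal F_1$, and then uses only these independent coins:*

1. *one coin with mean $f(\vartheta)$;*
2. *for each $\nu$ and $a$, $m_\nu$ coins with mean $y_{\nu a}(t)/\sqrt{m_\nu}$.*

The second lemma supplies the coins. In it, "copies" means either copies of $\rho_x$ or copies of $\Phi^x$.

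**Lemma 5.2.** *For every $R>0$ there are $c,C$ such that the following can be done for every integer $m\ge1$ and unknown $\vartheta=\sqrt m\,x$ with $|\vartheta|\le c$.*

*(a) Given $f\in\mathcal F_R$ and $M\ge1$, one can produce exactly $M$ independent coins with mean $f(\vartheta)/\sqrt M$ from $mZ$ copies, where $\mathbb Ee^{cZ}\le2$.*

*(b) Given $f_1,\dots,f_L\in\mathcal F_R$, one can produce independent coins with means $f_i(\vartheta)$, up to an $\ell^1$ error $(C|\vartheta|)^L$ in their joint law, from at most $CLm$ copies.*

If blocks were corrected independently, the number of corrections would sometimes exceed the budget. The third lemma avoids this by moment matching, a standard device for comparing mixtures [12].

**Lemma 5.3.** *Let $p\le1/2$, $K\ge1$ and $L=\lceil11pK\rceil$. There is a random set $I\subset\{1,\dots,K\}$, always of size at most $L$, with the following property. Let $\tau_i,\beta_i$ be states such that $\sigma_i=(1-p)\tau_i+p\beta_i$ is faithful and $\|\beta_i\|_{\sigma_i}^2\le\chi\le1/(2p)$. Then*
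$$\Big\|\mathbb E\Big[\bigotimes_{i\in I}\beta_i\otimes\bigotimes_{i\notin I}\tau_i\Big]-\bigotimes_i\sigma_i\Big\|_1^2\le2(2p\chi)^{pK}.$$

We apply these lemmas to the following division of the sample. For $m_0\le m\le n$, put $K=\lfloor n/m\rfloor$ and write $n=n_1+\dots+n_K$ with $m\le n_i<2m$. The block parameters $\vartheta_i=\sqrt{n_i}\,x$ satisfy
$$|\vartheta_i|\le\varrho:=r\sqrt{2m/n}.$$
By (3.2), the Gaussian state splits into the states $\Phi^{\vartheta_i}$. By Theorem 1.1, each of these can be exchanged for $\rho_{\vartheta_i/\sqrt M}^{\otimes M}$, with an error tending to zero as $M\to\infty$ for fixed $n$.

It therefore suffices to perform $K$ conversions as in Lemma 5.1, with bounds uniform in $M$. In one direction $(m_1,m_2)=(n_i,M)$, and in the other $(m_1,m_2)=(M,n_i)$. The additional copies are used in their original form.

*Proof of Theorem 3.2.* Draw $I$ as in Lemma 5.3. Apply $T$ to the blocks outside $I$, and replace the others by correcting states.

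The at most $L$ coins of the first kind have means in $\mathcal F_{1/2}$ as functions of $\sqrt m\,x$. By Lemma 5.2(b), they cost $CLm$ copies, with error $(C\varrho)^L$.

A coin of the second kind has as its mean $u(x)$ a coordinate of $\rho_{sx}-\rho_0$, where $0\le s\le\sqrt{2m/m_\nu}$. Produce the $m_\nu$ such coins in $m$ batches of size $M'=\lceil m_\nu/m\rceil$. Since $s\sqrt{M'}\le2$, the function $\sqrt{M'}\,u(x)$ belongs to $\mathcal F_R$ for a fixed small $R$. Hence Lemma 5.2(a), with its $m$ equal to $1$, applies to each batch.

There are at most $2d_*Lm$ batches. By Chernoff's bound, their total cost exceeds $CLm$ with probability at most $e^{-Lm}$. In that event we stop with an arbitrary output.

Consequently there is a constant $C_1$ such that, if $k\ge C_1Lm$ and $\varrho\le c$,
$$\delta(n,k,r)\le\sqrt2\,(2p\chi)^{pK/2}+(C\varrho)^L+2e^{-Lm}. \tag{5.1}$$

Take $m=\lceil(C_2n/k)^2\rceil$. Whenever $pK\ge1$ we have $Lm\le12pn\le Ck/C_2$, so the budget is respected if $C_2$ is large. With $C_2$ fixed, the assumption $k\ge Cn^{2/3}$ gives $m\le n$ and $pK\ge1$. Moreover,
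$$pK\asymp k^3/n^2,\qquad \max\{p,\varrho,e^{-m}\}\le C\epsilon.$$
The right side of (5.1) is thus at most $(C\epsilon)^{pK/2}\le\epsilon^{ck^3/n^2}$. ∎

*Proof of the upper bound in Theorem 3.1.* For $k\ge Cn^{2/3}$, apply Theorem 3.2, where now $\epsilon\le n^{-\gamma}$. For smaller $k$, take $m=\lfloor n/(2r^2)\rfloor$ and make no corrections. The error is at most $2pK\le Cr^3/\sqrt n\le Cn^{-3\gamma}$. ∎

### 5.2 Why the additional copies are needed

Introduce the bilinear form $\langle\xi,\xi'\rangle=\operatorname{Tr}(\xi\rho_0^{-1}\xi')$. With $q$ from (3.1), define a trilinear form on $\mathsf H_{\mathbb C}$ by
$$\begin{aligned}\Gamma(\xi_1,\xi_2;\xi_3)={}&\langle q(\xi_1,\xi_2),\xi_3\rangle+\langle\xi_1,q(\xi_2,\xi_3)\rangle+\langle\xi_2,q(\xi_1,\xi_3)\rangle\\&-\tfrac12\langle\xi_1\rho_0^{-1}\xi_2+\xi_2\rho_0^{-1}\xi_1,\xi_3\rangle.\end{aligned}$$

**Lemma 5.4.** *In every chart there is $v\in\mathsf H_{\mathbb C}$ with $\Gamma(v,v;v^*)\ne0$.*

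This lemma depends on noncommutativity. For the model of diagonal states, $\Gamma$ vanishes if
$$q(\xi,\xi')=\tfrac13\big(\xi\rho_0^{-1}\xi'-\langle\xi,\xi'\rangle\rho_0\big).$$
That is the classical choice of parameter which removes the cubic term of the log-likelihood [14].

The next lemma turns the cubic term into a lower bound. It is a quantitative relative of Marcinkiewicz's theorem [13], by which the exponential of a cubic polynomial is not a characteristic function.

**Lemma 5.5.** *Let $n$ be large and $n^{-1/3}\le\epsilon\le c$. Let one of $s_1,s_2$ lie in $[n^{-1/2},2n^{-1/2}]$ and the other in $[n^{-1},2n^{-1}]$. Suppose that the integers $N_1,N_2$ satisfy $N_1s_1^2=1+\epsilon$ and $N_2s_2^2=1$. Then every channel $S$ satisfies*
$$\sup_{|\theta|\le1/2}\big\|S(\rho_{s_1\theta}^{\otimes N_1})-\rho_{s_2\theta}^{\otimes N_2}\big\|_1\ge n^{-C\epsilon^3n}.$$

*Proof of the lower bound in Theorem 3.1.* By monotonicity we may assume that $r=1$ and $k\ge n^{2/3}$. Put $g=\sqrt{1+k/n}$.

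Theorem 3.2, with $(n^2,kn,2)$ in place of $(n,k,r)$, gives two channels. The first takes $\Phi^{g\theta}$ to $\rho_{\theta/n}^{\otimes n^2}$. The second takes $\rho_{g\theta/n}^{\otimes(n^2+kn)}$ to $\Phi^{g\theta}$. Both have error at most $e^{-ck^3/n}$.

Follow a channel from $\mathcal Q_{n+k}$ to $\mathcal R_n$, used at the local parameter $g\theta$, by the first of these. Or precede a channel from $\mathcal R_{n+k}$ to $\mathcal Q_n$ by the second. We obtain the situation of Lemma 5.5 with, respectively,
$$(N_1,s_1,N_2,s_2)=\Big(n+k,\frac g{\sqrt n},n^2,\frac1n\Big)\quad\text{or}\quad\Big(n^2+kn,\frac gn,n,\frac1{\sqrt n}\Big).$$
In both cases $\epsilon=g^4-1\asymp k/n$. Hence
$$\delta(n,k,1)\ge n^{-Ck^3/n^2}-e^{-ck^3/n}.$$
For large $n$, the second term is less than half of the first. ∎

### 5.3 Conversion without error

*Proof of Theorem 3.3.* Take $m=\lfloor c_1n/r^2\rfloor$, with $c_1$ small enough for Lemma 5.2. Correct each block independently with probability $p$. Produce all coins by Lemma 5.2(a), using the same batches as in section 5.1.

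By Lemma 5.1 the block conversions are then exact. The expected number of additional copies is at most $CpKm\le Cr\sqrt n$. The only error comes from Theorem 1.1, and it tends to zero as $M\to\infty$.

Let $T_l^{(M)}$ be the maps describing this procedure. Take pointwise weak\* limits of their adjoints along a free ultrafilter in $M$. The limits are completely positive and satisfy (2.1).

The bound on $\mathbb E_xN$ makes the laws of $N$ uniformly tight, so the limit can be exchanged with the sum over $l$. The limiting output is therefore exact, and Fatou's lemma preserves the bound on $\mathbb E_xN$.

The limit maps are also normal. This is automatic when the output is finite dimensional. In the other direction, every input state of $T_l$ is dominated by a multiple of $\rho_0^{\otimes l}$, so its image is dominated by a multiple of the normal state $\Phi^0$.

For the lower bound we follow Wald's argument [16], with $D$ the quantum relative entropy. Adding a copy on the branch $\{N>l\}$ increases the relative entropy between the parameters $x$ and $x'$ by $\mathbb P_x(N>l)\,D(\phi_x\|\phi_{x'})$. The instruments do not increase it. By lower semicontinuity, the outputs $\phi'_x$ satisfy
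$$D(\phi'_x\|\phi'_{x'})\le\mathbb E_xN\cdot D(\phi_x\|\phi_{x'}). \tag{5.2}$$

Let $h=E_{11}-E_{22}$. Both relative entropies between $\Phi^{sh}$ and $\Phi^0$ equal $\frac12s^2(\mu_1^{-1}+\mu_2^{-1})$. Those between $\rho_{sh}$ and $\rho_0$ have the same quadratic term. The difference $D(\rho\|\rho_0)-D(\rho_0\|\rho)$ is of third order in $\rho-\rho_0$, so in every chart
$$D(\rho_{sh}\|\rho_0)-D(\rho_0\|\rho_{sh})=\tfrac16s^3(\mu_1^{-2}-\mu_2^{-2})+O(s^4).$$
For at least one order of the pair, the ratio of the finite dimensional relative entropy to the Gaussian one is therefore $1+c's+O(s^2)$ with $c'\neq0$. Take $s=\pm r/\sqrt{2n}$ in (5.2). The two signs give the lower bounds for the two directions. ∎

## 6 Technical proofs

### 6.1 Proof of Lemma 4.1 on the generator

Fix $i<j$. Up to $\eta P_2$, formula (4.1) shows that $\operatorname{ad}(Y_{2ij}^*Y_{1ij})$ acts as
$$\begin{aligned}&\big((y_2)_{ij}+\mu_i\partial_2(E_{ji})\big)\big((y_1)_{ji}+\mu_j\partial_1(E_{ij})\big)\\&\quad-\big((y_2)_{ij}+\mu_j\partial_2(E_{ji})\big)\big((y_1)_{ji}+\mu_i\partial_1(E_{ij})\big)\\&=(\mu_i-\mu_j)\big((y_1)_{ji}\partial_2(E_{ji})-(y_2)_{ij}\partial_1(E_{ij})\big).\end{aligned}$$
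Subtract the same expression with the groups interchanged. It follows that the Hamiltonian part of $\mathcal L_{\rm ex}$ acts as the off-diagonal part of $\partial_2(y_1)-\partial_1(y_2)$, up to $\eta P_2$.

By (4.2),
$$\sum_lR_{\nu,l}(\rho_0\pm\kappa b_j)=\mathcal N_\nu+m_\nu\pm\kappa\sqrt{m_\nu}\,\mathcal D_\nu(b_j).$$
Expanding the definition of $\mathcal G_{\nu j}$ therefore gives
$$\begin{aligned}\mathcal G_{\nu j}(U,V)={}&\tfrac12\mathcal D_\nu(b_j)(U\cdot V+V\cdot U)+\tfrac12\mathcal N_\nu\Big(\operatorname{Ad}U+\frac{\operatorname{Ad}V}{\kappa^2m_\nu}\Big)\\&-\frac{m_\nu}4(\operatorname{ad}U)^2-\frac1{4\kappa^2}(\operatorname{ad}V)^2,\end{aligned} \tag{6.1}$$
where $U\cdot V$ is the map $\phi\mapsto U\phi V$.

In $\mathcal L_{\rm ex}$, the first term of (6.1) contributes
$$\sum_j\Big[\big(\operatorname{Tr}(A_jy_1)+\partial_1(b_j)\big)\partial_2(b_j)-\big(\operatorname{Tr}(A_jy_2)+\partial_2(b_j)\big)\partial_1(b_j)\Big]+\eta P_2.$$
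The second derivatives in the sum cancel. Since $\sum_j\operatorname{Tr}(A_jy)b_j$ is the diagonal of $y$, what remains is the diagonal part of the rotation.

The other terms of (6.1) contribute $\eta P_3$. Here we use that $U=\eta^{1/2}$ is a scalar, that $1/(\eta m_\nu)\le\eta$, and that $\operatorname{ad}X_{\nu j}$ acts as $m_\nu^{-1/2}P_1$.

We turn to $\mathcal L_{\rm cool}$. For $U=X_{\nu j}$ and $V=-X_{\nu j}^2$, the four terms of (6.1) act respectively as
$$-\partial_\nu(b_j)^4+P_3+\eta P_4,\qquad P_3+m_\nu^{-1}P_5^{(\nu)},\qquad P_2,\qquad \eta^2P_4.$$
For the last term we used $\operatorname{ad}(X^2)=(\operatorname{ad}X)\{X,\cdot\}$. By (4.1), the map $\operatorname{Lin}(\operatorname{Ad}(Y_{\nu ij}^2))$ acts as
$$(\mu_j^4-\mu_i^2\mu_j^2)\,\partial_\nu(E_{ij})^2\partial_\nu(E_{ji})^2+P_3+\eta P_4.$$
The lemma follows with
$$Q(\xi)=\sum_\nu\Big(\sum_j\xi_\nu(b_j)^4+\sum_{i<j}\mu_j^2(\mu_i^2-\mu_j^2)\,|\xi_\nu(E_{ij})|^4\Big),$$
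where $\xi_1,\xi_2$ are real linear functionals on $\mathsf H$, extended complex linearly. This polynomial is positive for $\xi\ne0$. ∎

### 6.2 Proof of Lemma 5.1 on the correcting state

*The residual.* For complex $\vartheta$ with $|\vartheta|\le1$, the trajectory (4.3) is bounded and holomorphic in $\vartheta$. It satisfies $\dot y_1=-y_2+O(\eta)$ and $\dot y_2=y_1+O(\eta)$. With $\omega_t=\omega(y(t))$, Lemma 4.1 gives
$$\dot\omega_t-\mathcal L\omega_t=\eta\Big(Q(\partial)+\sum_{\alpha\in\mathcal A}c_\alpha(t,\vartheta)\partial^\alpha\Big)\omega(y(t)). \tag{6.2}$$
The derivatives are taken in the coordinates $y_{\nu a}$, and $\mathcal A$ is a fixed finite set of multi-indices. The $c_\alpha$ are holomorphic in $\vartheta$, with $|c_\alpha|\le\bar c_\alpha$, where
$$\bar c_\alpha=\begin{cases}C,&|\alpha|\le3,\\ C\eta,&|\alpha|=4,\\ C/m_\nu,&|\alpha|=5\text{ and }\alpha\text{ involves only group }\nu.\end{cases}$$
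No other multi-indices occur. Taking selfadjoint parts in (6.2), we may assume that the $c_\alpha$ are real for real $\vartheta$. Taking traces shows that $c_0=0$, so we exclude $\alpha=0$.

*Derivatives as averages over signs.* Let $\varepsilon_{\nu la}$ be independent fair signs, and put
$$S_{\nu a}=m_\nu^{-1/2}\sum_l\varepsilon_{\nu la},\qquad \omega^\varepsilon(y)=\bigotimes_{\nu,l}\Big(\rho_0+\frac{y_\nu}{\sqrt{m_\nu}}+\sum_a\varepsilon_{\nu la}e_a\Big).$$
Checking one tensor factor at a time gives
$$\omega(y+h)=\mathbb E\Big[\prod_{\nu,l,a}\big(1+m_\nu^{-1/2}h_{\nu a}\varepsilon_{\nu la}\big)\,\omega^\varepsilon(y)\Big].$$
Hence $\partial^\alpha\omega(y)=\mathbb E[H_\alpha\,\omega^\varepsilon(y)]$, where $H_\alpha$ is the corresponding derivative of the product at $h=0$.

For each $(\nu,a)$, the logarithm of the product over $l$ is
$$\sqrt{m_\nu}\,S_{\nu a}\operatorname{artanh}(h_{\nu a}/\sqrt{m_\nu})+\tfrac12m_\nu\log(1-h_{\nu a}^2/m_\nu).$$
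Its Taylor coefficients show that $H_\alpha$ equals $S^\alpha$ plus a polynomial of lower degree with bounded coefficients. Also $\mathbb EH_\alpha=0$ for $\alpha\neq0$.

Let $H_Q$ be the combination of the $H_\alpha$ which corresponds to $Q(\partial)$. Using $|S_{\nu a}|\le\sqrt{m_\nu}$ for the terms of order five, we get
$$H_Q\ge c|S|^4-C,\qquad \bar c_\alpha|H_\alpha|\le C\big(1+|S|^3+\eta|S|^4\big).$$
For a large constant $C_0$ and all $m\ge m_0$, the functions
$$W_{\alpha,\pm}=1+C_0^{-1}\big(H_Q\pm4|\mathcal A|\,\bar c_\alpha H_\alpha\big)$$
are therefore nonnegative. They are probability densities for the signs, they do not depend on $\vartheta$, and $\mathbb EW_{\alpha,\pm}^2\le C$.

*The preparation.* Given $t$, proceed as follows.

1. Choose $\alpha\in\mathcal A$ uniformly and toss a coin with mean $f(\vartheta)=c_\alpha(t,\vartheta)/(4\bar c_\alpha)$. Note that $f\in\mathcal F_1$.
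2. Draw $\varepsilon$ with density $W_{\alpha,+}$ or $W_{\alpha,-}$, according to the result.
3. Take coins $\zeta_{\nu la}$ with means $y_{\nu a}(t)/\sqrt{m_\nu}$, and prepare system $(\nu,l)$ in the state $\rho_0+\sum_a(\zeta_{\nu la}+\varepsilon_{\nu la})e_a$.

The resulting state is
$$\psi_t=\mathbb E\big[W\omega^\varepsilon(y(t))\big],\qquad W=1+C_0^{-1}\Big(H_Q+\sum_\alpha c_\alpha H_\alpha\Big).$$
With $\lambda=C_0\eta$, equation (6.2) becomes
$$\dot\omega_t=\mathcal L\omega_t+\lambda(\psi_t-\omega_t).$$

Consider the channels $\Lambda_t=\operatorname{Tr}_1e^{(\pi/2-t)\mathcal L}$. Since $\operatorname{Tr}_1\omega_{\pi/2}=\sigma_\vartheta$, Duhamel's formula gives, for $0\le s\le\pi/2$,
$$\sigma_\vartheta=e^{-\lambda(\pi/2-s)}\Lambda_s(\omega_s)+\int_s^{\pi/2}\lambda e^{-\lambda(\pi/2-t)}\Lambda_t(\psi_t)\,dt. \tag{6.3}$$
At $s=0$ this is the required decomposition, with $p=1-e^{-\pi\lambda/2}$. The state $\beta_\vartheta$ is the average of $\Lambda_t(\psi_t)$ over a law of $t$ which does not depend on $\vartheta$. We take $m_0$ large enough that $p\le1/2$.

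*The norm bound.* Monotonicity under the preparation $\varepsilon\mapsto\omega^\varepsilon(y(t))$ gives $\|\psi_t\|_{\omega_t}^2\le\mathbb EW^2\le C$. By (6.3), $\Lambda_t(\omega_t)\le2\sigma_\vartheta$. Hence $\|\Lambda_t(\psi_t)\|_{\sigma_\vartheta}^2\le2C=:\chi$, and convexity gives the same bound for $\beta_\vartheta$. Increasing $m_0$ ensures that $2p\chi\le1$. ∎

### 6.3 Proof of Lemma 5.2 on producing coins

*Basic coins.* For each $a\le d_*$, measuring one copy gives a coin with mean $v_a(x)$, where $v$ is analytic, $v(0)=0$ and $v'(0)$ is invertible. For $\rho_x$, use the measurements $(\mathbf 1\pm A)/2$, with $A$ running over a basis of small selfadjoint matrices centred in $\rho_0$. For $\Phi^x$, use the sign of a classical coordinate or of a quadrature.

Let $S$ be the sum of $m$ such coins, multiplied by $\eta=m^{-1/2}$. Output a coin with conditional mean $\sin S$, and call it a *basic coin* of type $a$. Its mean is
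$$w_a(\vartheta)=\frac{(\cos\eta+iv_a\sin\eta)^m-(\cos\eta-iv_a\sin\eta)^m}{2i},\qquad v_a=v_a(\eta\vartheta).$$
The map $w$ is holomorphic and bounded on a fixed complex ball, uniformly in $m$. Also $w(0)=0$, and
$$w'(0)=\eta^{-1}\sin\eta\,(\cos\eta)^{m-1}\,v'(0)$$
has a uniformly bounded inverse. By the inverse function theorem, $\vartheta$ is a holomorphic function of $w$ on a polydisc whose radius $R_1$ does not depend on $m$. We choose $R_1$ so that $|\vartheta|<R$ there. Note also that $|w|\le C|\vartheta|$.

*One coin.* Let $g$ be holomorphic on this polydisc, real at real points and bounded by $1/2$. For any fixed $B>1$, Theorem 2.1 gives coins with mean $Bw_a$, provided $|w_a|\le1/(2B)$. Write
$$g=\sum_\alpha g_\alpha(Bw)^\alpha,\qquad |g_\alpha|\le\tfrac12(BR_1)^{-|\alpha|}.$$
Fix $B$ so large that these bounds sum to at most $1$.

With probability $|g_\alpha|$, output $\operatorname{sgn}(g_\alpha)$ times the product of $\alpha_a$ amplified coins of each type $a$. With the remaining probability, output a fair coin. The result has mean $g$, and the number of basic coins used has uniform exponential tails.

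*Part (a).* Relative to fair coins, the desired law has density $\ell(\zeta)=\prod_{l\le M}(1+\zeta_lf/\sqrt M)$. With $S=M^{-1/2}\sum_l\zeta_l$,
$$\log\ell=\tfrac12M\log(1-f^2/M)+\sqrt M\,S\operatorname{artanh}(f/\sqrt M).$$
Put $J=1+\lceil|S|\rceil$. For complex $f$ with $|f|\le1/4$ we have $|\log\ell|\le J/3$, and hence $|\ell^{1/J}-1|\le1/2$.

Propose $\zeta$ with probability proportional to $2^J$. Toss $J$ coins with mean $\ell^{1/J}-1$, and accept if all of them show $+1$. This has probability $2^{-J}\ell(\zeta)$, so an accepted proposal has the desired law.

By Hoeffding's inequality, $\mathbb E4^J\le C$ for fair coins. Thus the acceptance probability $1/\mathbb E2^J$ is bounded below, and $J$ has uniform exponential tails under the proposal. Repeating until acceptance proves (a).

*Part (b).* Run the one-coin procedure for $2f_1,\dots,2f_L$. The total number $Z$ of basic coins satisfies $\mathbb E_0e^{cZ}\le2^L$ at $w=0$.

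Fix $r_1<\min\{R_1,1\}$ with $1+r_1\le e^{c/2}$. On the complex polydisc of radius $r_1$, a history with $Z$ tosses has weight at most $e^{cZ/2}$ times its probability at $w=0$, in modulus. The sum over histories therefore converges there. By analytic continuation, it equals the law of coins with means $2f_i$.

Abort after $C_1L$ tosses, with a fixed output. On the whole polydisc, this causes an $\ell^1$ error of at most
$$2\,\mathbb E_0\big[e^{cZ/2};Z>C_1L\big]\le2^{L+1}e^{-cC_1L/2}=:\epsilon_L.$$
Now replace each output, independently with probability $1/2$, by a fair coin. This defines a Markov kernel which gives every outcome probability at least $4^{-L}$, whatever the data. The desired law minus its output law is a series $\sum_\alpha E_\alpha w^\alpha$. The real vectors $E_\alpha$ have zero sum, and $\|E_\alpha\|_1\le\epsilon_Lr_1^{-|\alpha|}$ by Cauchy's estimate.

Toss $L$ more basic coins of each type. For $|\alpha|<L$, a product of these gives a sign $\varphi_\alpha$ with mean $w^\alpha$. Add $\sum_{|\alpha|<L}E_\alpha\varphi_\alpha$ to the kernel.

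The added vector has zero sum and norm at most $C^L\epsilon_L$, with $C$ independent of $C_1$. For large $C_1$ this is below $4^{-L}$, so the result is still a Markov kernel. Its error is
$$\Big\|\sum_{|\alpha|\ge L}E_\alpha w^\alpha\Big\|_1\le(C|\vartheta|)^L. \qquad ∎$$

### 6.4 Proof of Lemma 5.3 on limiting the number of corrections

Let $b$ be the binomial law with parameters $K,p$, and put $J=\lfloor pK\rfloor$. Let $\ell_0,\dots,\ell_J$ be the Lagrange polynomials for the nodes $0,\dots,J$. Define
$$b'(j)=\begin{cases}b(j)+\sum_{N>L}b(N)\ell_j(N),&j\le J,\\ b(j),&J<j\le L,\\ 0,&j>L.\end{cases}$$
Then $b'$ and $b$ have the same moments up to order $J$.

For $N>J$ we have $|\ell_j(N)|=\binom Nj\binom{N-j-1}{J-j}\le3^N$. Hence, for $j\le J$,
$$|b'(j)-b(j)|\le2^{-L}\sum_Nb(N)6^N\le2^{-L}e^{5pK}\le e^{-2pK}\le b(0)\le b(j).$$
So $b'$ is a probability distribution and $b'\le2b$.

Draw the size of $I$ from $b'$, and then draw $I$ uniformly among the sets of that size. Its indicators $\iota_1,\dots,\iota_K$ have a density $h\le2$ with respect to independent Bernoulli$(p)$ variables. Any $J$ of them are independent Bernoulli$(p)$ variables. For $A\subset\{1,\dots,K\}$ put
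$$\hat h(A)=\mathbb E\prod_{i\in A}\frac{\iota_i-p}{\sqrt{p(1-p)}}.$$
Then $\hat h(A)=0$ for $1\le|A|\le J$. By Parseval's identity, $\sum_A\hat h(A)^2\le2$.

Let $\Delta_i=\beta_i-\tau_i=(\beta_i-\sigma_i)/(1-p)$. This operator is traceless, and $p(1-p)\|\Delta_i\|_{\sigma_i}^2\le2p\chi$. The state in the lemma is
$$\mathbb E\bigotimes_i\big(\sigma_i+(\iota_i-p)\Delta_i\big).$$
Expand the product. The terms belonging to different sets $A$ are orthogonal for the norm associated with $\bigotimes_i\sigma_i$, because $\operatorname{Tr}\Delta_i=0$. The squared distance to $\bigotimes_i\sigma_i$ is therefore at most
$$\sum_{|A|>J}\hat h(A)^2(2p\chi)^{|A|}\le2(2p\chi)^{pK}. \qquad ∎$$

### 6.5 Proof of Lemma 5.4 on the cubic form

If $\Gamma(v,v;v^*)$ vanished for all $v$, polarisation would give $\Gamma=0$. Let $e=E_{12}$, $h=E_{11}-E_{22}$ and $u_i=1/\mu_i$. Put
$$\alpha=q(e,h)_{12},\qquad \beta=\langle h,q(e,e^*)\rangle=\langle q(e,e^*),h\rangle.$$
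Since $q(\xi,\xi')^*=q(\xi^*,\xi'^*)$, we have $q(e^*,h)_{21}=\bar\alpha$. Direct calculation gives
$$\begin{aligned}\Gamma(e,e^*;h)&=\beta+u_1\alpha+u_2\bar\alpha,\\ \Gamma(e,h;e^*)&=\beta+u_2(\alpha+\bar\alpha)+\tfrac12u_2(u_2-u_1),\\ \Gamma(e^*,h;e)&=\beta+u_1(\alpha+\bar\alpha)+\tfrac12u_1(u_2-u_1).\end{aligned}$$
Suppose that all three vanish, and subtract the first from the other two. Since $u_1\ne u_2$, we obtain $\alpha=-u_2/2$ and $\bar\alpha=u_1/2$. These have opposite signs, a contradiction. ∎

### 6.6 Proof of Lemma 5.5 on the failure of positivity

Let $\delta$ be the supremum in the lemma. We may assume that $\delta\le1$. Take $v$ from Lemma 5.4 and write $\Gamma_0=\Gamma(v,v;v^*)$. For complex numbers $z,u$, put $\xi=zv$ and $\xi'=uv^*$.

*A positive kernel.* Define
$$\tilde F(z,u)=\operatorname{Tr}\Big[(\rho_0\rho_{s_2\xi}^{-1})^{\otimes N_2}\;S\big((\rho_{s_1\xi}\rho_0^{-1}\rho_{s_1\xi'})^{\otimes N_1}\big)\;(\rho_{s_2\xi'}^{-1}\rho_0)^{\otimes N_2}\Big].$$
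If $V_l$ are Kraus operators of $S$, then $\tilde F(z,\bar w)=\sum_l\operatorname{Tr}M_l(z)M_l(w)^*$ with the holomorphic functions
$$M_l(z)=(\rho_0\rho_{s_2zv}^{-1})^{\otimes N_2}\,V_l\,(\rho_{s_1zv}\rho_0^{-1/2})^{\otimes N_1}.$$
The matrix of Taylor coefficients of $\tilde F$ is therefore positive semidefinite.

*The kernel of an exact conversion.* Define scalars $t_1,t_2$ and a complex parameter $\Theta$ by
$$\rho_{s_1\xi}\rho_0^{-1}\rho_{s_1\xi'}=t_1\rho_{s_1\Theta},\qquad t_2=\operatorname{Tr}\big(\rho_0\rho_{s_2\xi}^{-1}\,\rho_{s_2\Theta}\,\rho_{s_2\xi'}^{-1}\rho_0\big).$$
If $\delta$ were zero, $\tilde F$ would equal
$$F=t_1^{N_1}t_2^{N_2}=\exp\big((1+\epsilon)L_1-L_2\big),\qquad L_1=s_1^{-2}\log t_1,\quad L_2=-s_2^{-2}\log t_2.$$

The functions $L_1,L_2$ are holomorphic in $(z,u,s_1,s_2)$, because $t_i=1+O(s_i^2)$. Their terms of degree $j$ in $(s_1,s_2)$ have degree $j+2$ in $(z,u)$. The series converge when $\max_i|s_i|\cdot\max\{|z|,|u|\}\le c$. From (3.1),
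$$\Theta=\xi+\xi'+s_1Y+O(s_1^2),\qquad Y=\xi\rho_0^{-1}\xi'-\langle\xi,\xi'\rangle\rho_0-2q(\xi,\xi'),$$
$$L_1=\langle\xi,\xi'\rangle+s_1\big(\langle q(\xi,\xi),\xi'\rangle+\langle\xi,q(\xi',\xi')\rangle\big)+O(s_1^2).$$
Expanding $t_2$ to second order in $s_2$ gives
$$\begin{aligned}L_2\big|_{s_2=0}&=\langle\xi,\Theta\rangle+\langle\Theta,\xi'\rangle-\langle\xi,\xi\rangle-\langle\xi',\xi'\rangle-\langle\xi,\xi'\rangle\\&=\langle\xi,\xi'\rangle+s_1\big(\langle\xi,Y\rangle+\langle Y,\xi'\rangle\big)+O(s_1^2).\end{aligned}$$

When $s_1=s_2$ we have $t_1t_2=1$, so $L_1=L_2$. The part of $L_1-L_2$ which is linear in $(s_1,s_2)$ is thus a multiple of $s:=s_1-s_2$. The formulas above identify it as
$$s\,(\Gamma_0z^2u+\bar\Gamma_0zu^2).$$

Note that $|s|\asymp\max_is_i\asymp n^{-1/2}$. Substitute $z=\epsilon Z/s$ and $u=\epsilon U/s$, and put $\Lambda=\epsilon^3/s^2$. Then $\Lambda\asymp\epsilon^3n\ge1$. On any fixed bidisc, for small $\epsilon$,
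$$\log F=\Lambda\big(\langle v,v^*\rangle ZU+\Gamma_0Z^2U+\bar\Gamma_0ZU^2+O(\epsilon)\big). \tag{6.4}$$
From now on, $F_{ij}$ and $\tilde F_{ij}$ denote Taylor coefficients in $(Z,U)$.

*A negative direction.* Fix $Z_0$ with $|Z_0|\ge1$ and $\langle v,v^*\rangle+4\operatorname{Re}(\Gamma_0Z_0)\le-2$. We use (6.4) on the bidisc of radius $4|Z_0|$.

The definitions give $\overline{\log F(Z,U)}=\log F(\bar U,\bar Z)$. At the point $(Z_0,\bar Z_0)$ we therefore have
$$F\ge e^{-C\Lambda},\qquad \partial_Z\partial_U\log F\le-\Lambda.$$
Let $\lambda=\partial_Z\log F$ at this point, so that $|\lambda|\le C\Lambda$. Put $c_i=iZ_0^{i-1}-\lambda Z_0^i$. Evaluating at $(Z_0,\bar Z_0)$,
$$\sum_{i,j}c_i\bar c_jF_{ij}=(\partial_Z-\lambda)(\partial_U-\bar\lambda)F=F\,\partial_Z\partial_U\log F\le-e^{-C\Lambda}.$$

Cauchy's estimate gives $|F_{ij}|\le e^{C\Lambda}(4|Z_0|)^{-i-j}$, and hence $|c_ic_jF_{ij}|\le e^{C\Lambda}2^{-i-j}$. So there is an integer $J\le C\Lambda$ with
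$$\sum_{i,j\le J}c_i\bar c_jF_{ij}\le-e^{-C\Lambda}. \tag{6.5}$$

*Comparison of the two kernels.* Put $E(\theta)=S(\rho_{s_1\theta}^{\otimes N_1})-\rho_{s_2\theta}^{\otimes N_2}$. Since $N_is_i\le2n$, we have $\|E(\theta)\|_1\le C$ for complex $\theta$ with $|\theta|\le5/n$. For real $\theta$ in this ball, $\|E(\theta)\|_1\le\delta$.

Let $|\theta|\le1/n$, and write $\theta=\theta'+i\theta''$ with $\theta',\theta''\in\mathsf H$. Apply the two-constants theorem to $\zeta\mapsto E(\theta'+\zeta\theta'')$ on the upper half-disc of radius $4$. Seen from $\zeta=i$, the diameter has harmonic measure $1-\frac4\pi\arctan\frac14>\frac12$. Hence $\|E(\theta)\|_1\le C\delta^{1/2}$.

The difference of the kernels is
$$\tilde F-F=t_1^{N_1}\operatorname{Tr}\big[(\rho_0\rho_{s_2\xi}^{-1})^{\otimes N_2}E(\Theta)(\rho_{s_2\xi'}^{-1}\rho_0)^{\otimes N_2}\big].$$
For $|z|,|u|\le c/n$, the scalar factor and the two tensor powers are bounded, and $|\Theta|\le1/n$. So $|\tilde F-F|\le C\delta^{1/2}$ there. This region contains the bidisc $|Z|,|U|\le n^{-2}$, which yields
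$$|\tilde F_{ij}-F_{ij}|\le C\delta^{1/2}n^{2(i+j)}.$$

The sum in (6.5) is nonnegative when $F$ is replaced by $\tilde F$. Therefore $e^{-C\Lambda}\le\delta^{1/2}n^{C\Lambda}$, and $\delta\ge n^{-C\epsilon^3n}$. ∎
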